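# Correcting discount-factor mismatch with trajectories of optimal, discount-free length

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended policy gradient theorem of Che, Vasan and Mahmood (2023) writes the discounted policy gradient as a weighted expectation under the undiscounted stationary distribution. Its weight is defined through a trajectory whose length $T$ tends to infinity. We prove a finite-length version with an optimal rate.

Let $h$ be the largest expected hitting time of the chain. The original correction can need a length of order $h/\epsilon+\log(1/\epsilon)/\log(1/\gamma)$ before its error stays below $\epsilon$. We introduce a nonnegative *return-time correction* whose mean has relative error $\epsilon$ at every state with $T=O(h\log(1/\epsilon))$, for every discount factor $\gamma$. No nonnegative correction computed from the states of one trajectory improves this order.

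The new correction also converges on every irreducible positive recurrent countable chain, uniformly in $\gamma$. The original one need not, and we find the exact condition under which it does.

## 1. Introduction

The gradient of the discounted objective weights states by their discounted distribution (Sutton et al., 1999), whereas on-policy algorithms usually sample them without discounting. This mismatch biases the update and can lead to poor policies (Thomas, 2014; Nota and Thomas, 2020). Che et al. (2023) remove it by averaging $\gamma^t$ over the visits to a state. Their extended policy gradient theorem says that, on a finite irreducible chain, the rescaled mean of this average tends to the correct weight. It does not say how long the trajectory must be.

We show that a finite length causes two separate errors. First, the averaging correction estimates a mean return time by the trajectory length divided by the number of visits, which can leave a bias of order $h/T$. Second, it discards the discounted mass after time $T$. We remove the first error by averaging completed return times. We remove the second by tapering the discount so that the discarded mass is almost exactly stationary, and a constant weight can restore it. The result is the *finite-length extended policy gradient theorem* (Theorem 4.3). Theorem 4.5 gives the matching lower bound.

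| | Averaging correction | Return-time correction |
|---|---|---|
| Worst-case length for error $\epsilon$ | $\Omega\big(\frac h\epsilon+\frac{\log(1/\epsilon)}{\log(1/\gamma)}\big)$ | $O(h\log\frac1\epsilon)$, optimal |
| Convergence uniform in $\gamma$ | No | Yes |
| Countable positive recurrent chains | Exactly under a tail condition | Always |

The correction takes one backward pass over a trajectory. In Section 5 we bound its sampling error on a buffer and give a regression version for continuous state spaces. Section 6 contains the examples that separate the two corrections. The paper is theoretical and reports no experiments.

## 2. Background

### Markov Decision Process

Consider an MDP with a countable state space $\mathcal S$, finitely many actions, bounded rewards, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. Fix a differentiable policy $\pi=\pi_\theta$, with action values $q_{\pi,\gamma}$ and objective

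$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(S_t,A_t).$$

Let $P$ be the state transition matrix under $\pi$. Unless stated otherwise, $P$ is irreducible and positive recurrent. It may be periodic. A trajectory of length $T$ is $S_0,\dots,S_{T-1}$, with $S_0\sim\rho$ unless a subscript specifies another start. Define

$$\sigma_s=\min\{t\ge0:S_t=s\},\qquad \tau_s=\min\{t\ge1:S_t=s\},\qquad h=\sup_{x,s}\mathbb E_x\tau_s .$$

The hitting time $h$ is finite exactly when $\mathcal S$ is finite.

### Stationary State Distribution

Let $d_\pi$ be the stationary distribution, so that $\mathbb E_s\tau_s=1/d_\pi(s)$. Writing distributions as row vectors, put

$$d_{\pi,\gamma}=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P^t,\qquad c_\pi(s)=\frac{d_{\pi,\gamma}(s)}{d_\pi(s)},\qquad Q=\frac1n\sum_{t=0}^{n-1}P^t,$$

where the integer $n$ is chosen later. The following facts are standard, and the first goes back to Kac (1947). Appendix A proves them.

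**Lemma 2.1 (Return Times and Time Averages).** *For all states $x,s$ and positive integers $\ell,n,k$,*

$$d_\pi(s)\,\mathbb E_s[\min(\tau_s,\ell)]=\mathbb P_{d_\pi}(\sigma_s<\ell). \tag{1}$$

*If $h<\infty$, then also*

$$\mathbb P_x(\sigma_s\ge kn)\le(h/n)^k,\qquad |Q^k(x,s)-d_\pi(s)|\le(h/n)^k\,d_\pi(s). \tag{2}$$

### Policy Gradient Theorem

Let $g(s)=\sum_a\nabla_\theta\pi(a|s)\,q_{\pi,\gamma}(s,a)$. The policy gradient theorem states that

$$\nabla J(\pi)=\sum_s d_{\pi,\gamma}(s)g(s).$$

We assume this identity and $G=\sup_s\|g(s)\|<\infty$. Both hold in finite MDPs, and more generally for continuously differentiable policies with uniformly bounded scores.

For a state weight $c$, define

$$\operatorname{err}(c)=\sum_s|d_\pi(s)c(s)-d_{\pi,\gamma}(s)|.$$

Then

$$\big\|\mathbb E_{S\sim d_\pi}[c(S)g(S)]-\nabla J(\pi)\big\|\le G\operatorname{err}(c). \tag{3}$$

Equality is attainable on every chain. Take two actions $\pm$ with identical transitions, a logistic policy at $\theta=0$, and rewards $r(s,\pm)=\pm2v(s)$. Then $g=v$, and we may choose $v$ to be the sign of $d_\pi c-d_{\pi,\gamma}$. Lower bounds on $\operatorname{err}$ are therefore lower bounds on worst-case gradient bias.

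## 3. Related Works

The closest result is the extended policy gradient theorem of Che et al. (2023), recalled in Section 4. They also prove a finite-sample proposition in which the correction multiplies the empirical state distribution of the *same* buffer. The visit counts then cancel, leaving the usual $\gamma^t$ estimator and its truncation error $\gamma^T$. That proposition does not control the correction on fresh states from $d_\pi$, which is the setting of their main theorem and of ours.

Average-DICE (Che et al., 2025) extends averaging to off-policy episodic data. It is consistent as the dataset grows, and unbiased when it reweights its own dataset. Other ratio estimators solve a flow equation (Hallak and Mannor, 2017; Liu et al., 2018; Nachum et al., 2019). Kallus and Uehara (2020) and Ni et al. (2022) study statistically efficient gradient estimation from many complete episodes. To our knowledge, the trajectory length needed for an accurate state correction has not been determined.

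Mixing is known to reduce the effect of discounting. Mambelli et al. (2024) compare discounted and stationary distributions as $\gamma\to1$, and Wang et al. (2023) obtain improved discounted sample complexities under mixing. Fox and Glynn (1989) use random horizons and regeneration to estimate discounted costs. Dai and Walter (2021) estimate discounted values from returns to a state.

Our construction borrows two ideas from simulation. The first is that cycles completed within a time budget are exchangeable, which gives their average an explicit mean (Pathak, 1976; Glynn and Heidelberger, 1990). The second is that repeated uniform time averaging approaches stationarity even for periodic chains (Lovász and Winkler, 1995). Our lower bound uses nonnegative coefficients to control a polynomial off the real axis, as in the analysis of Bernoulli factories by Nacu and Peres (2005). The contributions here are the correction built from these tools, its matching bounds, and the exact convergence criterion for the averaging correction.

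## 4. Finite-Length Extended Policy Gradient Theorem

We first identify the limits of the existing correction. We then define the new one, state the theorem, and compare it with other possible corrections.

### An Existing Correction

The averaging correction of Che et al. (2023) is

$$\hat c^{\rm av}_T(s)=T(1-\gamma)\frac{\sum_{t<T}\gamma^t\mathbf 1[S_t=s]}{\sum_{t<T}\mathbf 1[S_t=s]},\qquad c^{\rm av}_T(s)=\mathbb E\,\hat c^{\rm av}_T(s),$$

where we take $0/0=0$. For finite irreducible chains, they show that $c^{\rm av}_T\to c_\pi$, and hence that

$$\nabla J(\pi)=\mathbb E_{S\sim d_\pi}\Big[\lim_{T\to\infty}c^{\rm av}_T(S)\,g(S)\Big].$$

**Proposition 4.1 (Limits of the Averaging Correction).**

*(a) On a one-state chain, $\operatorname{err}(c^{\rm av}_T)=\gamma^T$. For every even $h$, there is a chain with hitting time $h$ on which $\operatorname{err}(c^{\rm av}_T)\ge h/(8T)$ for all $\gamma$ and all $T\equiv h/2\pmod h$.*

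*(b) On an irreducible positive recurrent countable chain, $c^{\rm av}_T(s)\to c_\pi(s)$ if and only if*

$$T\log T\cdot\mathbb P_s(\tau_s\ge T)\longrightarrow0. \tag{4}$$

*If the sequence in (4) is unbounded, then so is $c^{\rm av}_T(s)$. Such chains exist.*

Section 6 gives the examples, and Appendix B proves the criterion. Finite chains satisfy (4), in agreement with the original theorem. On infinite state spaces, positive recurrence alone is not enough.

### The Proposed Return-Time Correction

**Return times.** For $t<T$, let $N_t$ be the number of visits to the state $S_t$ at times $t+1,\dots,T-1$. Let $t^*$ be the time of the last such visit. Define

$$R_t=\begin{cases}(t^*-t)/N_t,&N_t\ge1,\\ T-t,&N_t=0.\end{cases}$$

When the state is revisited, $R_t$ is the average of its completed return times after $t$.

**Tapered discount.** Fix an integer $k\ge1$, take $T\ge2k$, and set $n=\lfloor T/(2k)\rfloor$. Let $(u_t)$ be the distribution of a sum of $k$ independent uniform variables on $\{0,\dots,n-1\}$. Thus $\sum_tu_tP^t=Q^k$. Put

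$$\kappa=\Big(\sum_j u_j\gamma^{-j}\Big)^{-1},\qquad b_t=\kappa(1-\gamma)\sum_{j>t}u_j\gamma^{t-j}. \tag{5}$$

These numbers do not depend on the chain. They satisfy $0\le b_t\le(1-\gamma)\gamma^t$ and $\kappa+\sum_tb_t=1$, and $b_t=0$ for $t\ge k(n-1)$.

The *return-time correction* and its mean are

$$\hat c_T(s)=\kappa+\sum_{t<T}b_tR_t\,\mathbf 1[S_t=s],\qquad c_T(s)=\mathbb E\,\hat c_T(s). \tag{6}$$

Its bias has a closed form.

**Lemma 4.2 (Exact Bias).** *For every state $s$,*

$$d_\pi(s)c_T(s)-d_{\pi,\gamma}(s)=\kappa\,(d_\pi-d_{\pi,\gamma}Q^k)(s)-\sum_{t<T}b_t\,(\rho P^t)(s)\,\mathbb P_{d_\pi}(\sigma_s\ge T-t).$$

The first term measures the distance from stationarity after $k$ rounds of averaging. The second involves the probability of missing a state for at least half a trajectory. Neither needs $\gamma^T$ to be small.

**Theorem 4.3 (Finite-Length Extended Policy Gradient Theorem).** *Let $P$ be irreducible and positive recurrent, and let $\rho$ be arbitrary.*

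*(a) On any countable state space, for every fixed $k$,*

$$\lim_{T\to\infty}\ \sup_{0<\gamma<1}\operatorname{err}(c_T)=0.$$

*In particular, $c_T\to c_\pi$ at every state, and $\nabla J(\pi)=\lim_T\mathbb E_{S\sim d_\pi}[c_T(S)g(S)]$.*

*(b) If $\eta=(h/n)^k<1$, then for every $\gamma$ and every state $s$,*

$$1-\eta\le\frac{c_T(s)}{c_\pi(s)}\le\frac1{1-\eta}.$$

*In particular, let $\epsilon\in(0,1)$, $k=\lceil\log(2/\epsilon)\rceil$ and $T\ge8hk$. Then $|c_T(s)/c_\pi(s)-1|\le\epsilon$ for all $s$, and*

$$\big\|\mathbb E_{S\sim d_\pi}[c_T(S)g(S)]-\nabla J(\pi)\big\|\le\epsilon\,\mathbb E_{S\sim d_{\pi,\gamma}}\|g(S)\|.$$

Like the original theorem, this concerns the mean of the correction. Section 5 treats sampling error. Computing (6) needs only $T$, $\gamma$, $k$ and the observed states.

After a common rescaling of all weights, positive recurrence can also be dropped.

**Corollary 4.4 (Recurrent Chains).** *Let $P$ be irreducible and recurrent, possibly null recurrent. Fix a state $o$, and let $m$ be the invariant measure with $m(o)=1$. For fixed $k$ and $\gamma$,*

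$$\tilde c(s):=\lim_{T\to\infty}\frac{c_T(s)}{\mathbb E_o[\min(\tau_o,T)]}=\frac{d_{\pi,\gamma}(s)}{m(s)},\qquad \nabla J(\pi)=\sum_s m(s)\tilde c(s)g(s).$$

Appendix C proves the lemma, the theorem and the corollary.

### Relation between Corrections

For fixed $k$ and $\gamma$, the random weights $\hat c_T(s)$ and $\hat c^{\rm av}_T(s)$ have the same almost sure limit (Appendix C):

$$\frac{1-\gamma}{d_\pi(s)}\sum_{t\ge0}\gamma^t\mathbf 1[S_t=s]. \tag{7}$$

The improvement in bias therefore leaves the limiting random weight unchanged.

We next ask whether some other correction could use much shorter trajectories. A *correction rule of length $T$* is any possibly randomized map from $(S_0,\dots,S_{T-1})$ to a nonnegative function $\hat c$ on states. The rule may know $\mathcal S$, $\rho$, $\gamma$ and a bound on the hitting time. It does not know $P$.

**Theorem 4.5 (Optimal Trajectory Length).** *Fix $h\ge12$ and $\gamma\in(0,1)$, and put*

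$$\beta=\frac{(1-\gamma)h}{\gamma+(1-\gamma)h}.$$

*For every correction rule of length $T$, there is an irreducible, aperiodic two-state chain with hitting time $h$ on which*

$$\operatorname{err}(\mathbb E\hat c)\ge\frac{\beta^2}{7000}\,e^{-14T/h}.$$

The proof is in Appendix D. Error $\epsilon$ thus requires

$$T\ge\frac h{14}\log\frac{\beta^2}{7000\,\epsilon}.$$

For $\epsilon\le(\beta^2/7000)^2$, this matches Theorem 4.3 up to an absolute constant, so the optimal length is $\Theta(h\log(1/\epsilon))$. When $\gamma\le1-1/h$ we have $\beta\ge1/2$, and the match holds for all $\epsilon$ below an absolute constant. Some dependence on $\beta$ is unavoidable, because $c_\pi\to1$ as $\gamma\to1$.

## 5. The Proposed Algorithm

### Practical Approximated Correction

Given a buffer $\mathcal D$ of $K$ independent trajectories of length $T$, we average (6) over the buffer.

**Algorithm 1: Return-time correction**

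1. Compute $u_t$, $b_t$ and $\kappa$ as in (5). Initialize $\hat c_{\mathcal D}\equiv\kappa$.
2. Scan each trajectory backwards, keeping each state's last visit time and number of later visits.
3. At time $t$, compute $R_t$ and add $b_tR_t/K$ to $\hat c_{\mathcal D}(S_t)$.
4. Multiply the gradient term of each state $S$ drawn from $d_\pi$ by $\hat c_{\mathcal D}(S)$.

Steps 2 and 3 take $O(KT)$ table operations.

**Proposition 5.1.** *Under the choices of $k$ and $T$ in Theorem 4.3(b), for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big\|\mathbb E_{S\sim d_\pi}[\hat c_{\mathcal D}(S)g(S)]-\nabla J(\pi)\big\|\le G\left(\epsilon+11\sqrt{\frac{\log(2/\delta)}K}+\frac{12}{\delta}e^{-T/(8h)}\right).$$

Hence $O(\epsilon^{-2}\log(2/\delta))$ trajectories of length $O(h\log(2/(\epsilon\delta)))$ give error $O(\epsilon G)$. Neither number depends on $\gamma$ or on the dimension of $\theta$. The proof is in Appendix E.

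### Add-on Correction by Regression

Return times are unsuitable for large or continuous spaces, since $h\ge|\mathcal S|$. With many trajectories, the taper can instead be used in a regression. We take the least-squares density-ratio loss of Kanamori et al. (2009), with the weights from (5):

$$\mathcal L(f)=\mathbb E\sum_{t<T}\big[u_tf(S_t)^2-2b_tf(S_t)\big].$$

The correction is $\kappa+f$. For a Markov kernel $M$, write $\Delta(M)=\sup_{x,y,A}|M(x,A)-M(y,A)|$.

**Proposition 5.2.** *Let $P$ be a Markov kernel on any measurable space, with a stationary distribution $d_\pi$ satisfying $\rho\le Cd_\pi$. Let $c_\pi$ be the density of $d_{\pi,\gamma}$ with respect to $d_\pi$. If $f^*$ minimizes $\mathcal L$ over measurable functions with values in $[0,C]$, then for every $\gamma$,*

$$\mathbb E_{S\sim d_\pi}|\kappa+f^*(S)-c_\pi(S)|\le(C+1)\|\rho Q^k-d_\pi\|_1\le2(C+1)\Delta(Q)^k.$$

The proof is in Appendix E. If $\Delta(P^{t_{\rm mix}})\le1/2$, then convexity and submultiplicativity of $\Delta$ give $\Delta(Q)\le2t_{\rm mix}/n$. A length $O(t_{\rm mix}\log(2C/\epsilon))$ then suffices for gradient bias $\epsilon G$. This is a statement about the population minimizer. It does not include the error of fitting a network.

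## 6. Counterexamples

### Slow Convergence

On a one-state chain, $c^{\rm av}_T=1-\gamma^T$. In contrast, $R_t=1$ and $c_T=c_\pi=1$.

Next take a deterministic cycle on $\{0,\dots,h-1\}$, started at $0$, with $h$ even. Its hitting time is $h$. For $T=(j+\frac12)h$, each state $s<h/2$ is visited $j+1$ times, so

$$d_\pi(s)c^{\rm av}_T(s)\le\frac{j+1/2}{j+1}\,d_{\pi,\gamma}(s).$$

Since $d_{\pi,\gamma}(s)$ decreases in $s$, these states carry at least half of the discounted mass. Therefore

$$\operatorname{err}(c^{\rm av}_T)\ge\frac1{4(j+1)}\ge\frac h{8T}.$$

This proves Proposition 4.1(a). Both examples are deterministic, so pooling more trajectories does not help.

The case $h=2$ is the state process of the counterexample in Che et al. (2023). Take $T=4$ and $k=1$. Then $\kappa=2\gamma/(1+\gamma)$, $b_0=(1-\gamma)/(1+\gamma)$ and $R_0=2$. Hence

$$\hat c_4=\Big(\frac2{1+\gamma},\frac{2\gamma}{1+\gamma}\Big)=c_\pi,\qquad\text{whereas}\qquad c^{\rm av}_4=(1-\gamma^4)c_\pi.$$

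### Divergence under Positive Recurrence

Let $\mathcal S=\{0,1,2,\dots\}$. Each positive state moves down by one. State $0$ jumps to $2^{j^3}-1$ with probability proportional to $j^{-2}2^{-j^3}$, for $j\ge1$.

The chain is irreducible. The mean return time to $0$ is proportional to $\sum_jj^{-2}$, so the chain is positive recurrent. At $T=2^{j^3}$, the expression in (4) for $s=0$ is at least a constant times $j$. By Proposition 4.1(b), $\limsup_Tc^{\rm av}_T(0)=\infty$. Theorem 4.3(a) still gives $\operatorname{err}(c_T)\to0$.

## 7. Conclusion

With completed return times and a tapered discount, the extended policy gradient theorem holds to accuracy $\epsilon$ at length $O(h\log(1/\epsilon))$, for every discount factor. This order is optimal for nonnegative corrections computed from the states of one trajectory. The same correction gives the limiting identity on all irreducible recurrent countable chains, after rescaling in the null recurrent case. We have not determined the best constant in the exponent, or the optimal length at moderate accuracy when $(1-\gamma)h$ is small.

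## Appendix A. Proof of the Return-Time and Time-Average Bounds

Split the event $\{\sigma_s<\ell\}$ according to the last visit to $s$ before time $\ell$. By stationarity,

$$\mathbb P_{d_\pi}(\sigma_s<\ell)=\sum_{i=0}^{\ell-1}d_\pi(s)\,\mathbb P_s(\tau_s>\ell-1-i)=d_\pi(s)\,\mathbb E_s[\min(\tau_s,\ell)].$$

This proves (1). The argument also applies to an infinite invariant measure.

Markov's inequality gives $\mathbb P_x(\sigma_s\ge n)\le h/n$ for every $x$. Applying the Markov property at times $n,2n,\dots$ proves the first bound in (2).

For the second bound, let $\phi(x)=\mathbb E_x\sigma_s\in[0,h]$. First-step analysis gives

$$1+P\phi(x)=\mathbb E_x\tau_s=\phi(x)+\frac{\mathbf 1[x=s]}{d_\pi(s)}.$$

Apply $P^t$ and average over $0\le t<n$ to obtain

$$\left|\frac{Q(x,s)}{d_\pi(s)}-1\right|=\frac{|P^n\phi(x)-\phi(x)|}n\le\frac hn.$$

Let $\Pi$ be the matrix whose rows all equal $d_\pi$. We have shown that $|Q-\Pi|\le(h/n)\Pi$ entrywise. Since $Q\Pi=\Pi Q=\Pi^2=\Pi$,

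$$|Q^k-\Pi|=|(Q-\Pi)^k|\le(h/n)^k\,\Pi.\qquad\blacksquare$$

## Appendix B. Proof of the Criterion for the Averaging Correction

Fix $s$ and write $\mu=1/d_\pi(s)$. By the ergodic theorem, $\hat c^{\rm av}_T(s)$ converges almost surely to (7), whose mean is $c_\pi(s)$. These variables are nonnegative. Their means therefore converge to $c_\pi(s)$ if and only if the variables are uniformly integrable.

Let $\xi_1,\xi_2,\dots$ be the successive return times to $s$ after $\sigma_s$. They are independent, have the law of $\tau_s$ under $\mathbb P_s$, and are independent of $\sigma_s$.

**Sufficiency.** Assume (4). Then

$$v_T:=\mathbb E[\min(\xi_1,T)^2]\le\sum_{t=1}^T2t\,\mathbb P(\xi_1\ge t)=o(T/\log T).$$

Let $M_T\ge1$ count the visits to $s$ during $[\sigma_s,\sigma_s+T)$. Take $T\ge 2\mu$ and put $j_0=\lfloor T/(2\mu)\rfloor$. For $j\le j_0$, Chebyshev's inequality gives

$$\mathbb P(M_T\le j)=\mathbb P\Big(\sum_{i\le j}\min(\xi_i,T)\ge T\Big)\le\frac{4jv_T}{T^2}.$$

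Summation by parts now yields

$$\mathbb E\Big[\frac T{M_T};M_T\le j_0\Big]=T\sum_{j<j_0}\frac{\mathbb P(M_T\le j)}{j(j+1)}+\frac{T\,\mathbb P(M_T\le j_0)}{j_0}\le\frac{4v_T}T(1+\log T)\to0.$$

On the complementary event, $T/M_T\le2\mu$. Hence $(T/M_T)$ is uniformly integrable.

Separating the cases $\sigma_s\le T/2$ and $\sigma_s>T/2$ gives

$$\hat c^{\rm av}_T(s)\le\frac T{M_{\lfloor T/2\rfloor}}+T\gamma^{T/2}.$$

Thus $(\hat c^{\rm av}_T(s))$ is uniformly integrable.

**Necessity.** Choose $t_0$ with $\mathbb P(\sigma_s=t_0)>0$. Put $p_T=\mathbb P(\xi_1\ge T)\le\mu/T$, and let $I$ be the first index with $\xi_I\ge T$, or infinity if there is none. The event

$$E_T=\{\sigma_s=t_0,\ I\le\sqrt T\}$$

has probability at most $\mu/\sqrt T$. On this event, $s$ is visited at most $I$ times before time $T$. For all large $T$, therefore,

$$\mathbb E[\hat c^{\rm av}_T(s);E_T]\ge\mathbb P(\sigma_s=t_0)(1-\gamma)\gamma^{t_0}\,T\sum_{j\le\sqrt T}\frac{p_T(1-p_T)^{j-1}}j\ge c_0\,Tp_T\log T,$$

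where $c_0>0$ does not depend on $T$. The last step uses $(1-p_T)^{\sqrt T}\to1$.

Since $\mathbb P(E_T)\to0$, uniform integrability forces (4). The same inequality shows that $c^{\rm av}_T(s)$ is unbounded whenever $Tp_T\log T$ is. $\blacksquare$

## Appendix C. Proof of the Finite-Length Extended Policy Gradient Theorem

**Proof of Lemma 4.2.** Condition on $S_t=s$ and put $\ell=T-t$. Let $\xi_1,\xi_2,\dots$ be the subsequent return times, and let $Z_j=\xi_1+\dots+\xi_j$.

For $j\ge1$, the event $\{N_t=j\}=\{Z_j<\ell\le Z_{j+1}\}$ is invariant under permutations of $\xi_1,\dots,\xi_j$. On this event, $R_t=Z_j/j$ and $\xi_1<\ell$. Exchangeability gives

$$\mathbb E[R_t;N_t=j\mid S_t=s]=\mathbb E[\min(\xi_1,\ell);N_t=j\mid S_t=s]. \tag{8}$$

This also holds for $j=0$, because then $\xi_1\ge\ell=R_t$. Summing over $j$ and using (6),

$$c_T(s)=\kappa+\sum_{t<T}b_t(\rho P^t)(s)\,\mathbb E_s[\min(\tau_s,T-t)]. \tag{9}$$

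So far only recurrence has been used. Applying (1) gives

$$d_\pi(s)c_T(s)=\kappa d_\pi(s)+\sum_{t<T}b_t(\rho P^t)(s)\,\mathbb P_{d_\pi}(\sigma_s<T-t). \tag{10}$$

Next, $\kappa\sum_ju_j\gamma^{-j}=1$ implies

$$(1-\gamma)\gamma^t=b_t+\kappa\sum_{j\le t}u_j(1-\gamma)\gamma^{t-j}. \tag{11}$$

Summing (11) over $t$ gives $\kappa+\sum_tb_t=1$. Multiplying it by $\rho P^t$ before summing gives

$$d_{\pi,\gamma}=\nu+\kappa\,d_{\pi,\gamma}Q^k,\qquad\nu:=\sum_tb_t\rho P^t. \tag{12}$$

Subtracting (12) from (10) proves the lemma. $\blacksquare$

**Proof of Theorem 4.3(a).** The matrix $\Gamma=(1-\gamma)\sum_t\gamma^tP^t$ is stochastic, commutes with $Q$, and preserves $d_\pi$. Hence

$$\|d_\pi-d_{\pi,\gamma}Q^k\|_1=\|(d_\pi-\rho Q^k)\Gamma\|_1\le\|d_\pi-\rho Q^k\|_1\le\|d_\pi-\rho Q\|_1. \tag{13}$$

As $T\to\infty$, also $n\to\infty$. The last expression tends to zero by the ergodic theorem and Scheffé's lemma, and it does not involve $\gamma$.

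For any $A>0$, we have $\rho P^t\le Ad_\pi+(\rho-Ad_\pi)_+P^t$. Also, $T-t\ge T/2$ whenever $b_t>0$. The second term in Lemma 4.2 therefore has $\ell^1$ norm at most

$$A\sum_sd_\pi(s)\,\mathbb P_{d_\pi}(\sigma_s\ge T/2)+\|(\rho-Ad_\pi)_+\|_1.$$

This bound does not involve $\gamma$ either. It tends to zero by dominated convergence, first letting $T\to\infty$ and then $A\to\infty$. The statement about the gradient follows from (3). $\blacksquare$

**Proof of Theorem 4.3(b).** Whenever $b_t>0$, we have $T-t\ge kn$. By (2), the sum in (10) lies between $(1-\eta)\nu(s)$ and $\nu(s)$.

Put $B=\kappa(d_{\pi,\gamma}Q^k)(s)$. Again by (2), $|B-\kappa d_\pi(s)|\le\eta\kappa d_\pi(s)$, so

$$(1-\eta)B\le\frac B{1+\eta}\le\kappa d_\pi(s)\le\frac B{1-\eta}.$$

Add these bounds and use $\nu(s)+B=d_{\pi,\gamma}(s)$. This proves the two-sided inequality.

If $T\ge8hk$, then $n\ge\lfloor4h\rfloor\ge3h$. With the stated $k$, this gives $\eta\le3^{-k}\le\epsilon/2$, and so $\eta/(1-\eta)\le\epsilon$. Finally, the gradient error equals

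$$\sum_sd_{\pi,\gamma}(s)\Big(\frac{c_T(s)}{c_\pi(s)}-1\Big)g(s),$$

which proves the last claim. $\blacksquare$

For the remaining two proofs, fix $k$ and $\gamma$. Jensen's inequality gives $\kappa\le\gamma^{k(n-1)/2}$. Together with (11), this shows that

$$\kappa\to0,\qquad b_t\to(1-\gamma)\gamma^t\quad\text{for each fixed }t. \tag{14}$$

**Proof of Corollary 4.4.** By Appendix A,

$$W_\ell(s):=m(s)\,\mathbb E_s[\min(\tau_s,\ell)]=\sum_xm(x)\,\mathbb P_x(\sigma_s<\ell).$$

We use the classical ratio-limit argument. The sequence $W_\ell(s)$ is nondecreasing and $W_\ell(s)/\ell$ is nonincreasing. Thus $W_{\ell+j}(s)/W_\ell(s)\to1$ for each fixed $j$.

The strong Markov property gives

$$W_{\ell+j}(s')\ge W_\ell(s)\,\mathbb P_s(\sigma_{s'}\le j).$$

Let $\ell\to\infty$ and then $j\to\infty$, and repeat with $s$ and $s'$ exchanged. It follows that $W_\ell(s')/W_\ell(s)\to1$.

By (9),

$$\frac{m(s)c_T(s)}{W_T(o)}=\frac{\kappa m(s)}{W_T(o)}+\sum_{t<T}b_t(\rho P^t)(s)\frac{W_{T-t}(s)}{W_T(o)}.$$

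Here $W_T(o)\ge1$, and the ratios in the sum are bounded by $\sup_TW_T(s)/W_T(o)<\infty$. By (14) and dominated convergence, the right side tends to $d_{\pi,\gamma}(s)$. $\blacksquare$

**Proof of the limit (7) for $\hat c_T$.** For each fixed $t$ with $S_t=s$, the strong law gives $R_t\to1/d_\pi(s)$. Almost surely, the number of visits to $s$ in $[T/2,T)$ is asymptotic to $Td_\pi(s)/2$. Hence, for all large $T$, we have $R_t\le3/d_\pi(s)$ at every visit to $s$ before time $T/2$. Now apply (14) and dominated convergence to the sum in (6). $\blacksquare$

## Appendix D. Proof of the Lower Bound on Trajectory Length

Consider the chains on $\{1,2\}$, started at $1$, with

$$P(1,2)=\frac1h,\qquad P(2,1)=\frac xh,\qquad x\in[1,6].$$

Their expected hitting and return times are $h$, $h/x$, $(1+x)/x$ and $1+x$. The largest is $h$. With $a=(1-\gamma)h/\gamma$, we have $\beta=a/(a+1)$, and direct calculation gives

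$$d_\pi(1)=\frac x{1+x},\qquad d_{\pi,\gamma}(1)=\frac{a+x}{a+1+x},\qquad c_\pi(1)=1+\frac a{x(a+1+x)}.$$

Let $\epsilon$ be the supremum of the rule's error over this family. We may assume $\epsilon\le1$, since otherwise there is nothing to prove.

**Growth of the mean correction.** Summing over trajectories $\omega$ shows that

$$f(x):=\mathbb E\hat c(1)=\sum_\omega A_\omega(x/h)^{i_\omega}(1-x/h)^{j_\omega}.$$

Here $i_\omega$ and $j_\omega\le T$ count the transitions $2\to1$ and $2\to2$. The coefficients $A_\omega\ge0$ are finite and independent of $x$, so $f$ is a polynomial.

The error bound at $x=6$ gives $f(6)\le\frac76(1+\epsilon)\le\frac73$. For complex $z$ with $|z|=6$, nonnegativity of the coefficients gives

$$|f(z)|\le f(6)\Big(\frac{1+6/h}{1-6/h}\Big)^T\le\frac73e^{14T/h}.$$

The last step uses $\log\frac{1+y}{1-y}\le2y\log3$ for $0\le y\le\frac12$.

**Removing the poles.** Define the polynomial

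$$F(z)=\frac{z(a+1+z)}{a+1}\,(f(z)-1)-\beta.$$

Then $F(0)=-\beta$. For $x\in[1,6]$,

$$|F(x)|=\frac{x(a+1+x)}{a+1}\,|f(x)-c_\pi(1)|\le x(1+x)\frac{\epsilon}{d_\pi(1)}\le49\epsilon.$$

On the circle $|z|=6$,

$$|F(z)|\le42\Big(\frac73e^{14T/h}+1\Big)+1\le M:=141e^{14T/h}.$$

Note that $\epsilon>0$, because $F$ is a nonzero polynomial.

**The two-constants argument.** On the upper half of the unit disc, put

$$z(\zeta)=6\,\frac{6\zeta^2+1}{6+\zeta^2},\qquad w(\zeta)=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}.$$

The holomorphic map $z$ sends the diameter into $[1,6]$, the semicircle into $\{|z|=6\}$, and the point $\zeta_0=i/\sqrt6$ to $0$. The bounded harmonic function $w$ equals $0$ on the open diameter and $1$ on the open semicircle. Since $1/\sqrt6<\sqrt2-1=\tan(\pi/8)$,

$$w_0:=w(\zeta_0)=\frac4\pi\arctan\frac1{\sqrt6}<\frac12.$$

The function $\log|F(z(\zeta))|-(1-w(\zeta))\log(49\epsilon)-w(\zeta)\log M$ is subharmonic and bounded above. It is nonpositive on the boundary, except possibly at the two corners. By the extended maximum principle, it is nonpositive at $\zeta_0$. Using $49\epsilon\le M$, we obtain

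$$\beta\le(49\epsilon)^{1-w_0}M^{w_0}\le\sqrt{49\epsilon M}.$$

Thus $\epsilon\ge\beta^2e^{-14T/h}/6909$. Some chain in the family therefore has error at least $\beta^2e^{-14T/h}/7000$. $\blacksquare$

## Appendix E. Proof of Error Bounds on Approximated Corrections

**Proof of Proposition 5.1.** Rescale so that $G=1$. We first bound the contribution of unusually large values of $R_t$.

Fix $s$, and write $\mu=1/d_\pi(s)$ and $\tau=\tau_s$. For integers $p\ge1$, we have $\tau^p\le p\sum_{i=0}^{\tau-1}(\tau-i)^{p-1}$. The Markov property then gives

$$\mathbb E_x\tau^p\le p\,\mathbb E_x\tau\,\sup_y\mathbb E_y\tau^{p-1}.$$

By induction, $\mathbb E_s\tau^p\le p!\,\mu h^{p-1}$. Summing the exponential series yields

$$\mathbb E_se^{\tau/(2h)}\le1+\mu/h,\qquad\mathbb E_s[\tau e^{\tau/(2h)}]\le4\mu.$$

Condition on $S_t=s$ and use the notation of (8). Put $j=\lceil\ell/(4\mu)\rceil$. If $R_t>4\mu$, then $N_t<j$, which is the event $Z_j\ge\ell$. By (8),

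$$\mathbb E[R_t;R_t>4\mu\mid S_t=s]\le\mathbb E[\xi_1;Z_j\ge\ell]\le4\mu\,e^{-\ell/(2h)}(1+\mu/h)^{j-1}\le4\mu\,e^{-\ell/(4h)}. \tag{15}$$

One trajectory contributes

$$X=\sum_sd_\pi(s)\hat c_T(s)g(s)=\kappa\,\mathbb E_{d_\pi}g+\sum_tb_t\,d_\pi(S_t)R_t\,g(S_t).$$

Write $X=X'+X''$, where $X''$ contains the terms with $d_\pi(S_t)R_t>4$. Then $\|X'\|\le4$. Since $\ell\ge T/2$ whenever $b_t>0$, inequality (15) gives $\mathbb E\|X''\|\le4e^{-T/(8h)}$.

Let bars denote averages over the buffer. Independence gives $\mathbb E\|\bar X'-\mathbb EX'\|\le4/\sqrt K$. Changing one trajectory changes this norm by at most $8/K$. By the bounded differences inequality, with probability at least $1-\delta/2$,

$$\|\bar X'-\mathbb EX'\|\le\frac{4+\sqrt{32\log(2/\delta)}}{\sqrt K}\le11\sqrt{\frac{\log(2/\delta)}K}.$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$\|\bar X''-\mathbb EX''\|\le\Big(\frac2\delta+1\Big)4e^{-T/(8h)}\le\frac{12}\delta e^{-T/(8h)}.$$

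Theorem 4.3(b) gives $\|\mathbb EX-\nabla J(\pi)\|\le\epsilon$. Adding the three bounds completes the proof. $\blacksquare$

**Proof of Proposition 5.2.** Equations (12) and (13) hold on any measurable space. Stationarity and $\rho\le Cd_\pi$ imply $\rho P^t\le Cd_\pi$ for all $t$. Let $f_0\in[0,C]$ and $y\ge0$ be the densities of $\nu$ and $\rho Q^k$ with respect to $d_\pi$. Then

$$\mathcal L(f)=\mathbb E_{d_\pi}[yf^2-2f_0f].$$

Almost everywhere on $\{y>0\}$, the minimizer is $f^*=\min(C,f_0/y)$. We claim that $|f^*-f_0|\le C|y-1|$ almost everywhere.

- If $y\ge1$, then $0\le f_0-f^*=f_0(1-1/y)\le C(y-1)$.
- If $0<y<1$, then $yf^*\le f_0\le f^*$, so $0\le f^*-f_0\le C(1-y)$.
- If $y=0$, the claim holds because both functions lie in $[0,C]$.

Integrating the claim and using (12) and (13),

$$\mathbb E_{d_\pi}|\kappa+f^*-c_\pi|\le C\|\rho Q^k-d_\pi\|_1+\kappa\|d_\pi-d_{\pi,\gamma}Q^k\|_1\le(C+1)\|\rho Q^k-d_\pi\|_1.$$

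Finally, $Q$ contracts the total variation distance between probability measures by the factor $\Delta(Q)$. Hence $\|\rho Q^k-d_\pi\|_1\le2\Delta(Q)^k$. $\blacksquare$
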